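# Staircases, Forests, and the Existence of Optimal Flows for Finite-Valued Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a transportation problem between two perfect probability spaces, with a measurable cost taking finitely many values. We prove that an optimal flow exists unless the cost contains every finite submatrix of a "staircase" or of a "strict forest". Conversely, each of these arrays has the same finite submatrices as the cost of some unsolvable problem. This determines which lists of forbidden submatrices guarantee existence for such costs. It also extends Strassen's marriage theorem to measurable relations, on perfect spaces, that omit a half graph and a tree. On Polish spaces we obtain the corresponding classification for finite-valued Borel surcharges on bounded lower semi-continuous costs.

## 1. Introduction

This paper derives the existence of optimal flows, for measurable costs with finitely many values, from conditions on the finite submatrices of the cost.

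What is there to gain? The abstract transportation problem is stated entirely in terms of measures, yet it is solved by importing a topology. Faden (1969) proved existence for continuous costs, and remarked that he knew no way of doing so from measure-theoretic concepts only. The standard theorem still asks for lower semi-continuity. But suppose that shipment between two points of the unit interval is free when they differ by a rational, and costs one otherwise. Every rectangle of positive Lebesgue measure contains a free route. So no choice of second countable topologies with measurable open sets makes this cost lower semi-continuous, even after null sets are discarded. Nevertheless, optimal flows always exist for it.

Some condition is certainly needed. Put Lebesgue measure at both ends, and let the free routes be those with $x<y$. Small shifts cost almost nothing, while no flow is entirely free. The finite submatrices of this cost are shaped like staircases. For a second example, take the unit square, and let a route be free when $y-x=(t,t^2)$ with $t\ne0$. Existence fails in the same way. This time there is not even a $2\times2$ block of free routes, so there are no long staircases. What the free routes contain instead is trees.

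We show that, for finite-valued measurable costs on perfect spaces, staircases and trees account for every failure of existence (Theorem 2), and that none of the obstructions on our list can be removed (Theorem 1). Perfectness is a purely measure-theoretic property, shared by all Borel measures on Polish spaces. The resulting classification (Theorem 3) is exact for classes of costs defined by forbidden submatrices. For an individual cost it gives a sufficient condition.

Theorems 4 and 5 apply this to the marriage problem and to costs built from equivalence relations. Theorem 6 treats a bounded lower semi-continuous cost plus a finite-valued Borel surcharge, on Polish spaces.

## 2. Formulating the problem

Let $(A,\Sigma',\mu)$ and $(B,\Sigma'',\nu)$ be probability spaces, of *sources* and *sinks*. A *feasible flow* is a measure on $\Sigma'\times\Sigma''$ with marginals $\mu$ and $\nu$. Given a bounded measurable cost $r$ on $A\times B$, a feasible flow $\pi$ is *optimal* if it minimizes $\int r\,d\pi$. We write $\pi'$ and $\pi''$ for the marginals of any measure $\pi$ on $A\times B$.

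The measure $\mu$ is *perfect* if, for every measurable $\xi:A\to\mathbb R$, the range $\xi(A)$ contains a Borel set $A_0$ with $\mu\{\xi\in A_0\}=1$.

An *array* is a function of a row and a column. It *contains* a finite matrix $(M_{ij})$ if there are distinct rows $x_i$ and distinct columns $y_j$, in any order, whose entries are the $M_{ij}$. One array *imitates* another if it contains every finite matrix that the other contains.

Fix a finite set $\Lambda$ of *colors*. We need three kinds of countable arrays with entries in $\Lambda$.

* A *staircase* has rows and columns $1,2,\ldots$, with entry $a$ for $i\le j$ and entry $b$ for $i>j$, where $a\ne b$.
* A *diagonal array* has entry $a$ for $i=j$ and entry $b$ for $i\ne j$.
* Let $\mathbb F$ be the forest with a countable infinity of components, in which every vertex has countably infinite degree. Divide its vertices into rows and columns so that every edge joins a row to a column. The distance $d(x,y)$ from a row to a column is odd or infinite. The *forest array* with *profile* $\varphi:\{1,3,5,\ldots,\infty\}\to\Lambda$ has entries $\varphi(d(x,y))$.

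It is useful to let the colors carry more information than the cost. So we write $r=h\circ\chi$, where $\chi:A\times B\to\Lambda$ is measurable and $h:\Lambda\to\mathbb R$. When the colors are real numbers, $h$ is understood to be the identity. A forest array is *strict* if

$$h(\varphi(1))<h(\varphi(L))\quad\text{for } L=3,5,\ldots,\infty. \tag{1}$$

Let us place the problem among earlier work. Faden's existence theorem extends to lower semi-continuous costs on Polish spaces (see Villani 2009, Theorem 4.1), and Kellerer (1984) also admits certain limits of regular costs. Strassen (1965) proved the marriage theorem for closed relations. Duality needs much less: it holds for all bounded Borel costs (Kellerer), and for bounded measurable costs whenever one marginal is perfect (Ramachandran and Rüschendorf 1995). Beiglböck and Pratelli (2012) restore existence by replacing the cost with a "rectified" one, which is lower semi-continuous in finer topologies. The flow so obtained need not be optimal for the original cost.

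The closest result to ours is that of Jaffe (2022). He proves existence for the cost $1-1_E$ for a wide class of Borel equivalence relations $E$, including the countable and the hypersmooth ones. This covers the rational example above. Kun (2021) shows that the measurable Hall theorem fails for certain forests, but that result concerns one-to-one matchings rather than flows.

We borrow three devices. The exhaustion in Lemma 1 is of a kind familiar in coupling theory (see Thorisson 1996). The rank argument of Lemma 3 comes from model-theoretic stability theory, and is the construction of "good sets" in Malliaris and Shelah (2014). The re-routing of mass around a cycle in Theorem 2 descends from Faden's Lemma 3.

## 3. Problems without a solution

We start with the easy direction. Let $\Gamma$ be the free group on $g_1,g_2,\ldots$. Let $Z$ be the set of points of $[0,1]^\Gamma$ with distinct coordinates, with product Lebesgue measure. Then $Z$ is Polish, and $\Gamma$ acts on it by shifts, freely and preserving measure.

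**Theorem 1:** Let $\Lambda\subset\mathbb R$ be finite. For every staircase, and every strict forest array, there is a transportation problem on Polish spaces which has no optimal flow, and whose cost is Borel and contains exactly the same finite matrices as that array.

**Proof:** Interchanging the two values of a staircase does not change the matrices it contains, so suppose $a<b$. Take $A=B=(0,1)$ with Lebesgue measure. Let $r(x,y)=a$ if $x<y$, and $r(x,y)=b$ otherwise. The shift by $1/n$ modulo one costs $a+O(1/n)$. A flow of cost $a$ would have $x<y$ almost surely, although $x$ and $y$ have the same mean.

For a forest array, take $A=B=Z\times(0,1)$ with product measure. Join the source $(z,t)$ to the sink $(g_nz,t+1/n)$ whenever $t+1/n<1$. Each vertex lies on at most one edge of each index $n$. A cycle would therefore give a non-empty reduced word fixing a point of $Z$, so the graph is a forest. All its degrees are countably infinite, and it has infinitely many components. Its distance function is Borel, since there are only countably many words. Thus $r=\varphi\circ d$ is Borel and contains the right matrices.

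The map $(z,t)\mapsto(g_nz,\ t+1/n \bmod 1)$ gives a flow of cost $\varphi(1)+O(1/n)$. By (1), a flow of cost $\varphi(1)$ would use edges only. It would then increase $t$ almost surely, which is again impossible. QED

## 4. Evasive problems

In this section the cost is any bounded measurable function $s$. The *overlap* of two measures $\sigma,\pi$ is the total mass of $\sigma\wedge\pi$. Call a problem *evasive* if, for every minimizing sequence $\sigma_n$ of feasible flows and every fixed feasible flow $\pi$, the overlap of $\sigma_n$ and $\pi$ tends to zero. An evasive problem plainly has no optimal flow.

**Lemma 1:** If $(\mu,\nu,s)$ has no optimal flow, there are probabilities $\mu_*\ll\mu$ and $\nu_*\ll\nu$ such that $(\mu_*,\nu_*,s)$ is evasive.

**Proof:** For finite measures of equal mass, let $V$ denote the infimum of the cost. Then

$$|V(\mu_1,\nu_1)-V(\mu_2,\nu_2)|\le3\Delta\sup|s|,\qquad \Delta=\|\mu_1-\mu_2\|+\|\nu_1-\nu_2\|. \tag{2}$$

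(Multiply a flow for the first pair by the densities $d(\mu_1\wedge\mu_2)/d\mu_1$ and $d(\nu_1\wedge\nu_2)/d\nu_1$. This removes mass at most $\Delta$. Complete the result to a flow for the second pair by adding a product measure, of mass at most $2\Delta$.)

Call a measure $\gamma$ with $\gamma'\le\mu$, $\gamma''\le\nu$ *safe* for $(\mu,\nu)$ if

$$\int s\,d\gamma+V(\mu-\gamma',\nu-\gamma'')=V(\mu,\nu). \tag{3}$$

The inequality "$\ge$" always holds here. Choose a safe $\gamma_1$ whose mass is at least half the supremum of the masses of safe measures. Subtract its marginals, choose $\gamma_2$ in the same way for the remaining problem, and continue. By (2), $\sum_{i\ge n}\gamma_i$ is safe for the $n$-th problem.

Let $(\mu_*,\nu_*)$ be what remains after all the subtractions. It is not zero, for otherwise $\sum\gamma_i$ would be optimal. If $\gamma$ is safe for $(\mu_*,\nu_*)$, then $\gamma+\sum_{i\ge n}\gamma_i$ is safe for the $n$-th problem. Hence $\|\gamma_n\|\ge\|\gamma\|/2$ for every $n$, and so $\gamma=0$.

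Normalize $\mu_*,\nu_*$ to be probabilities. If this problem is not evasive, there are a minimizing sequence $\sigma_n$ and a flow $\pi$ with $\sigma_n\wedge\pi=f_n\pi$, where $0\le f_n\le1$ and $\int f_n\,d\pi\ge\delta>0$. By weak compactness and Mazur's lemma, some convex combinations $\tilde f_n$ of $f_n,f_{n+1},\ldots$ converge in $L^2(\pi)$ to a function $f$ with $\int f\,d\pi\ge\delta$.

The same combinations $\tilde\sigma_n$ of the flows are minimizing, and $\tilde\sigma_n\ge\tilde f_n\pi$. So the left side of (3), formed for $(\mu_*,\nu_*)$ and $\gamma=\tilde f_n\pi$, is at most $\int s\,d\tilde\sigma_n$. By (2), $f\pi$ is safe and non-zero, a contradiction. QED

**Lemma 2:** Let $(\mu,\nu,s)$ be evasive, and put $\pi_0=\mu\times\nu$. For any $N$, one can select $\pi_1,\ldots,\pi_N$ from any given minimizing sequence so that, for $0\le j<N$ and every feasible $\sigma$,

$$\int s\,d\sigma\le\max_{i>j}\int s\,d\pi_i\quad\text{implies}\quad\|\sigma\wedge\pi_j\|<N^{-3}. \tag{4}$$

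**Proof:** Once $\pi_j$ is known, evasiveness gives $\tau_j>0$ such that every feasible flow within $\tau_j$ of the infimum has overlap less than $N^{-3}$ with $\pi_j$. Choose $\pi_{j+1}$ within $\min(\tau_0,\ldots,\tau_j)$ of the infimum. QED

We call $\bar\pi=(\pi_1+\cdots+\pi_N)/N$ an *$N$-mixture*.

## 5. Homogeneous flows

Throughout this section $A$ and $B$ are standard Borel spaces, and $\chi:A\times B\to\Lambda$ is Borel and imitates no staircase.

A *ladder* of length $k$ in an array consists of a color $a$, rows $x_1,\ldots,x_k$ and columns $y_1,\ldots,y_k$, such that the entry at $(x_i,y_j)$ is $a$ iff $i\le j$. By Ramsey's theorem, a very long ladder contains a long one whose entries for $i>j$ all agree. Since there are finitely many pairs of colors, there is a $k$ such that $\chi$ has no ladder of length $k$. Fix this $k$.

Let $\kappa:W\times B\to\Lambda$ be an array. For $a\in\Lambda$, define the *rank* $\rho_a(E)$ of a non-empty set $E\subset W$ as follows. Always $\rho_a(E)\ge0$. Further, $\rho_a(E)\ge n+1$ if, for some $y$, the set $\{\kappa(\cdot,y)=a\}$ cuts $E$ into two non-empty parts, both of rank at least $n$. We quote two results.

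*Shelah's rank bound* (Hodges 1993, Lemma 6.7.9): if $\kappa$ has no ladder of length $k$, all ranks are at most a number $d_k$ depending only on $k$. Put $D=|\Lambda|d_k$.

*The Jankov–von Neumann theorem* (Kechris 1995, Theorem 18.1): a Borel subset of a product of standard Borel spaces has a universally measurable selection on its projection.

Call a probability on $W$ *$\varepsilon$-good* for $\kappa$ if, for **every** $y\in B$, the function $\kappa(\cdot,y)$ takes some one value with probability at least $1-\varepsilon$. For $\varepsilon<1/2$ this value is unique, and we call it the *majority color* at $y$.

**Lemma 3:** Let $W$ be standard Borel, let $\kappa$ be Borel with no ladder of length $k$, and let $0<\varepsilon\le1/|\Lambda|$. Every probability $\lambda$ on $W$ has a Borel set $E$ such that $\lambda(E)\ge\varepsilon^D$ and $\lambda(\cdot\mid E)$ is $\varepsilon$-good. If $\lambda$ is a Borel function of a parameter $w$ in a standard probability space, the sets $E$ may be taken, for almost all $w$, to be the sections of one Borel set.

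**Proof:** Start with $E=W$. If $\lambda(\cdot\mid E)$ is not good, take a $y$ at which goodness fails, and let $a$ be the likeliest color there. The set $\{\kappa(\cdot,y)=a\}$ cuts $E$ into two parts, each of conditional probability at least $\varepsilon$. One of them has smaller $\rho_a$ than $E$; replace $E$ by that part. This lowers $\sum_a\rho_a(E)$, so the process stops within $D$ rounds.

With a parameter, the triples $(w,y,a)$ eligible in a given round form a Borel set, and we select from it. The statement that a part has rank at least $n$ asserts the existence of finitely many points satisfying Borel conditions. It is therefore analytic in the parameters defining the part. So all choices are universally measurable, and after each round they can be made Borel by discarding a null set of $w$. QED

Let $\psi$ be a probability on $A\times B$. A *$\psi$-walk* is the Markov chain $w_0,w_1,w_2,\ldots$, alternately in $A$ and $B$, in which each pair of consecutive points, written source first, has law $\psi$. These pairs are its *edges*. A stretch of the walk with an odd number of edges, read from its end in $A$, is again a $\psi$-walk.

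The *ends at distance $L$* are $(w_0,w_L)$ for odd $L$. The *ends at distance $\infty$* are a pair with law $\psi'\times\psi''$. For odd $m\ge3$ put

$$e_m=1/(1200m^2).$$

Call $\psi$ *$m$-homogeneous*, with profile $\varphi$, if for each $L\in\{1,3,\ldots,m,\infty\}$ the ends at distance $L$ have color $\varphi(L)$ with probability at least $1-e_m$.

**Lemma 4:** There is a constant $C\ge1$, depending only on $k$, $|\Lambda|$ and $m$, such that for every probability $\pi$ on $A\times B$ there is an $m$-homogeneous probability $\psi\le C\pi$.

**Proof:** We fix the constants backwards. Put $C_{m+1}=|\Lambda|^m$. For $t=m,\ldots,0$, choose a positive $\varepsilon_t<\min(1/2,1/k,1/|\Lambda|)$ with $C_{t+1}\varepsilon_t\le e_m/m$, and put $C_t=C_{t+1}\varepsilon_t^{-D}$.

Let $W_t$ be $A$ for even $t$ and $B$ for odd $t$. We construct probabilities $\psi_t$ on $A\times B$, and Borel arrays $\chi_t:W_t\times B\to\Lambda$ with no ladder of length $k$. Begin with $\psi_0=\pi$ and $\chi_0=\chi$.

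Given $\psi_t$ and $\chi_t$ with $t<m$, disintegrate $\psi_t$ over its coordinate $w\in W_{t+1}$. By Lemma 3, condition each of the resulting laws on $W_t$ so that it becomes $\varepsilon_t$-good for $\chi_t$. Keeping the law of $w$ unchanged, we obtain $\psi_{t+1}\le\varepsilon_t^{-D}\psi_t$. Let $\chi_{t+1}(w,y)$ be the majority color at $y$ of $\psi_{t+1}(\cdot\mid w)$. For the null set of exceptional $w$, copy the row of a fixed non-exceptional point.

Since $k\varepsilon_t<1$, each row of $\chi_{t+1}$ agrees on any $k$ given columns with some row of $\chi_t$. Hence $\chi_{t+1}$ has no ladder of length $k$, and the construction continues.

Two more steps remain. First, condition $\psi_m$ on a set of sources, so as to obtain $\psi_{m+1}\le\varepsilon_m^{-D}\psi_m$ whose left marginal is $\varepsilon_m$-good for $\chi$. Let $\chi_*(y)$ be the majority color. Second, condition $\psi_{m+1}$ on the likeliest value of the vector

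$$\big(\chi_1(y,y),\ \chi_3(y,y),\ \ldots,\ \chi_m(y,y),\ \chi_*(y)\big),$$

where $y$ is the sink. Call this value $(\varphi(1),\varphi(3),\ldots,\varphi(m),\varphi(\infty))$, and call the resulting probability $\psi$. Then $\psi\le C_t\psi_t$ for all $t$. We take $C=C_0$.

To verify homogeneity, let $t<L\le m$, with $L$ odd. Let $f$ be the density of the $W_{t+1}$-marginal of $\psi$ with respect to that of $\psi_{t+1}$. For almost every $w$,

$$\psi(\cdot\mid w)\le\frac{C_{t+1}}{f(w)}\,\psi_{t+1}(\cdot\mid w),$$

and the $\psi$-expectation of $1/f$ is at most one. In a $\psi$-walk, $w_t$ and $w_L$ are independent given $w_{t+1}$. Since goodness holds at every column, it holds at $w_L$. Therefore

$$P\{\chi_t(w_t,w_L)\ne\chi_{t+1}(w_{t+1},w_L)\}\le C_{t+1}\varepsilon_t\le e_m/m. \tag{5}$$

Summing over $t<L$, we find that $\chi(w_0,w_L)=\chi_L(w_L,w_L)=\varphi(L)$ with probability at least $1-e_m$. At distance $\infty$, we have $\chi(x,y)=\chi_*(y)=\varphi(\infty)$ except with probability at most $C_{m+1}\varepsilon_m$. QED

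**Lemma 5:** Let $\bar\pi$ be an $N$-mixture for an evasive problem on $A\times B$. Let $\psi\le K\bar\pi$ be $m$-homogeneous with profile $\varphi$, and suppose $N\ge8K^2m^4$. Then $\chi$ contains the matrix $\varphi(d(u,v))$ of every bipartite forest with at most $m$ vertices, none of them isolated.

**Proof:** First we show that the conditional laws have small atoms. For $i\ne j$, (4) gives

$$\int\sum_x\pi_i(\{x\}\mid y)\,\pi_j(\{x\}\mid y)\,d\nu(y)\le\|\pi_i\wedge\pi_j\|<N^{-3}.$$

Hence $\int\sum_x\bar\pi(\{x\}\mid y)^2\,d\nu\le2/N$. By the Cauchy–Schwarz inequality,

$$\int\max_x\psi(\{x\}\mid y)\,d\psi''(y)\le K\int\max_x\bar\pi(\{x\}\mid y)\,d\nu(y)\le K\sqrt{2/N}\le\frac1{2m^2}. \tag{6}$$

The same holds with sources and sinks interchanged.

Now place the forest at random, treating its components independently. In each component, draw a root from the appropriate marginal of $\psi$. Draw every other vertex from the conditional law of $\psi$ given its parent. A row and a column at distance $L$ then have the law of the ends at distance $L$, so they receive the wrong color with probability at most $e_m$.

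Let $v,v'$ be different vertices on the same side. Let $w$ be the neighbor of $v$ on the path to $v'$, or any neighbor of $v$ if there is no such path. The positions of $v$ and $v'$ are independent given that of $w$. By (6), they coincide with probability at most $1/(2m^2)$.

There are fewer than $m^2$ pairs of vertices, so some placement avoids all these failures. QED

## 6. Existence of optimal flows

One more lemma is needed. It says that a walk meets its edges in a favorable order with a probability that does not depend on $\psi$.

Suppose each edge of a $\psi$-walk receives a real *mark*. Given the walk, the marks are to be independent, and the law of each is to be atomless and a fixed Borel function of its edge.

**Lemma 6:** In a marked walk with an odd number $L\ge3$ of edges, the smallest mark is on an even-numbered edge with probability at least $1/(253L)$.

**Proof:** Take a longer walk, with edges numbered $-1,0,\ldots,22L+1$. Call an edge a *valley* if its mark is less than those of both its neighbors.

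Let $H_w(\xi)$ be the probability that an edge drawn at the point $w$ has a mark greater than $\xi$. Given an edge $(x,y)$ with mark $\xi$, its two neighbors are independent, so it is a valley with probability $H_x(\xi)H_y(\xi)$. Both $U=H_x(\xi)$ and $U'=H_y(\xi)$ are uniform on $[0,1]$. Since

$$1\le E(U+U')^2=\tfrac23+2E(UU'),$$

each interior edge is a valley with probability at least $1/6$.

Among the twelve edges $0,2L,\ldots,22L$, the expected number of valleys is thus at least two. So with probability at least $1/11$ there are two valleys, at places $i<j$ with $j-i\ge2L$.

In that event, the smallest mark in $[i-1,j+1]$ is at a place $u$ with $i\le u\le j$. One of the windows $[u-1,u+L-2]$ and $[u-L+2,u+1]$ lies within $[i-1,j+1]$. In that window the smallest mark is second from one end, and so is in an even place counting from either end.

There are at most $23L$ windows of length $L$. Each, read from its end in $A$, has the law of the marked walk in the statement. QED

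We now prove the main theorem.

**Theorem 2:** Let $\mu$ and $\nu$ be perfect probabilities. Let $r=h\circ\chi$, where $\chi$ is measurable and takes finitely many values. If $\chi$ imitates no staircase and no strict forest array, then there exists an optimal flow.

**Proof:** Suppose first that $A$ and $B$ are standard Borel. Assume that $\chi$ imitates no staircase and that there is no optimal flow. We shall find a strict forest array that $\chi$ imitates. By Lemma 1, we may assume that the problem is evasive.

Fix an odd $m\ge3$, and let $C$ be as in Lemma 4. Take $N\ge8C^2m^4$ so large that

$$\frac{m^2C+1}{N}<\frac1{600m}. \tag{7}$$

Let $\bar\pi$ be an $N$-mixture, and let $\psi\le C\bar\pi$ be $m$-homogeneous with profile $\varphi$. We claim that (1) holds for $L=3,5,\ldots,m$ and for $L=\infty$.

*Finite distances.* Suppose $h(\varphi(L))\le h(\varphi(1))$ for some odd $L$ with $3\le L\le m$. Write

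$$\psi=\sum_{j=1}^N\psi^j,\qquad\psi^j=\frac1N\frac{d\pi_j}{d\bar\pi}\,\psi\le\frac CN\,\pi_j. \tag{8}$$

Take a $\psi$-walk with $L$ edges. Independently give each edge the *label* $j$ with probability $d\psi^j/d\psi$. Let its mark be its label plus an independent uniform variable on $(0,1)$.

Equal labels are rare. Given the walk and its labels up to a point $w$, the next edge has any specified label with probability at most $C/(Nf(w))$, by (8). Here $f$ is the density of the relevant marginal of $\psi$ with respect to $\mu$ or $\nu$. The expectation of this bound is at most $C/N$. So the probability that some two edges share a label is at most $L^2C/N$.

Let $G$ be the event that the labels are distinct, the smallest is on an even-numbered edge, all edges have color $\varphi(1)$, and the ends have color $\varphi(L)$. Then

$$P(G)\ge\frac1{253L}-\frac{L^2C}N-(L+1)e_m>\frac1N. \tag{9}$$

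(The first inequality uses Lemma 6. The second uses (7) and $(L+1)e_m\le1/(600m)$.) Hence there is a $j<N$ such that the part $G_j$ of $G$ on which the smallest label is $j$ has $P(G_j)>N^{-2}$.

We now re-route mass along the walks in $G_j$. For a random route $e$, write $[e]$ for the measure $P(\{e\in\cdot\}\cap G_j)$ on $A\times B$. Let $\sigma^-$ be the sum of $[e]$ over the odd-numbered edges. Let $\sigma^+$ be the sum of $[e]$ over the even-numbered edges and the closing route $(w_0,w_L)$.

Each of $w_0,\ldots,w_L$ occurs once in each sum, so $\sigma^+$ and $\sigma^-$ have the same marginals. Their costs satisfy

$$\int r\,d\sigma^+-\int r\,d\sigma^-=\big(h(\varphi(L))-h(\varphi(1))\big)P(G_j)\le0.$$

On $G_j$ every odd-numbered edge has a label greater than $j$. By (8) and $LC\le N$, it follows that $\sigma^-\le\sum_{i>j}\pi_i$. Therefore

$$\sigma=\frac1{N-j}\Big(\sum_{i>j}\pi_i-\sigma^-+\sigma^+\Big)$$

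is feasible, and satisfies the premise of (4).

Let $\gamma=[e]$, where $e$ is the edge with label $j$. Then $\gamma\le\sigma^+\le N\sigma$, and also $\gamma\le L\psi^j\le\pi_j$. So

$$\|\sigma\wedge\pi_j\|\ge P(G_j)/N>N^{-3},$$

contrary to (4).

*Infinite distance.* Suppose $h(\varphi(\infty))\le h(\varphi(1))$. Draw $(x,y)$ and $(\tilde x,\tilde y)$ independently from $\psi$. With probability at least $1-4e_m\ge1/2$, both have color $\varphi(1)$, while $(x,\tilde y)$ and $(\tilde x,y)$ have color $\varphi(\infty)$. Restrict to this event. Let $\sigma^-$ be the sum of the laws of the two original routes, and $\sigma^+$ the sum of the laws of the two crossed routes.

Since $\sigma^-\le2C\bar\pi$, the flow

$$\sigma=\bar\pi+\frac{\sigma^+-\sigma^-}{2C}$$

is feasible, and it costs no more than $\bar\pi$. The restricted law of $(x,\tilde y)$ is at most $2C\sigma$, and also at most $C^2\pi_0$. So $\|\sigma\wedge\pi_0\|\ge1/(4C^2)>N^{-3}$, contrary to (4). This proves the claim.

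*Passage to the limit.* For each odd $m$ we now have a profile $\varphi_m$ which satisfies (1) on its domain, and to which Lemma 5 applies. Since $\Lambda$ is finite, a subsequence converges pointwise to a profile $\varphi$ satisfying (1). Every finite set of vertices of $\mathbb F$ lies in a finite subforest which preserves their distances and has no isolated vertices. Hence $\chi$ imitates the strict forest array with profile $\varphi$.

*Perfect spaces.* A set in $\Sigma'\times\Sigma''$ lies in the sigma-field generated by countably many rectangles. So $\chi(x,y)=\hat\chi(\xi(x),\eta(y))$, where $\xi,\eta$ are real measurable functions and $\hat\chi$ is Borel. Choose Borel sets $A_0\subset\xi(A)$ and $B_0\subset\eta(B)$ carrying the laws of $\xi$ and $\eta$. Every matrix contained in $\hat\chi$ on $A_0\times B_0$ is contained in $\chi$. By the case already proved, the problem on $A_0\times B_0$ has an optimal flow $\hat\pi$. Put

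$$\pi(E\times F)=\int\mu(E\mid\xi=u)\,\nu(F\mid\eta=v)\,d\hat\pi(u,v).$$

This defines a finitely additive probability on the field generated by the rectangles, with marginals $\mu$ and $\nu$. Such a set function is countably additive when its marginals are countably additive and one of them is perfect (Marczewski and Ryll-Nardzewski; see Rachev and Rüschendorf 1998, Theorem 2.1.3).

So $\pi$ extends to a feasible flow, whose image under $(\xi,\eta)$ is $\hat\pi$. Every feasible flow has an image which is feasible on $A_0\times B_0$ and has the same cost. Hence $\pi$ is optimal. QED

Putting the two directions together gives the classification.

**Theorem 3:** Let $\Lambda\subset\mathbb R$ be finite, and let $\mathcal F$ be any family of finite matrices. The following are equivalent.

(a) Every transportation problem on perfect probability spaces, whose cost is measurable, $\Lambda$-valued, and contains no member of $\mathcal F$, has an optimal flow.

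(b) Every staircase and every strict forest array with entries in $\Lambda$ contains a member of $\mathcal F$.

**Proof:** Under (b), a cost containing no member of $\mathcal F$ imitates none of these arrays, so Theorem 2 applies. If (b) fails, Theorem 1 gives a counter-example to (a). QED

For $\Lambda=\{0,1\}$ the criterion is especially simple. Regard a relation $R\subset A\times B$ as a bipartite graph. It *omits* a finite bipartite graph if it has no induced copy of that graph respecting the two sides. The *half graph* of order $n$ joins $x_i$ to $y_j$ iff $i\le j$, for $1\le i,j\le n$. *Hall's condition* is that $\mu(E)\le\nu(F)$ whenever $E,F$ are measurable and every route of $R$ starting in $E$ ends in $F$.

**Theorem 4:** Let $\mu$ and $\nu$ be perfect probabilities. Let $R$ be a measurable relation which omits some half graph and some finite tree. Then a feasible flow carried by $R$ exists iff Hall's condition holds.

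Conversely, let $\mathcal G$ be a class of finite bipartite graphs, closed under induced subgraphs, which includes all half graphs or all trees. Then the equivalence fails for some Borel relation on Polish spaces whose finite induced subgraphs all lie in $\mathcal G$.

**Proof:** Put $r=1-1_R$. For sets $E,F$ as in Hall's condition, every feasible $\pi$ satisfies $\mu(E)-\nu(F)\le\int r\,d\pi$. So Hall's condition holds whenever the infimum of the cost is zero.

Now assume Hall's condition. By the duality theorem of Ramachandran and Rüschendorf (1995), the infimum of the cost equals the supremum of $\int q\,d\nu-\int p\,d\mu$ over integrable $p,q$ with $q(y)-p(x)\le r(x,y)$. For such a pair, $q(y)\le p(x)$ on $R$. Hence $\mu\{p\le t\}\le\nu\{q\le t\}$ for all $t$, and $\int q\,d\nu\le\int p\,d\mu$. So the infimum is zero.

The zeros of a staircase contain every half graph. The only strict profile has $\varphi(1)=0$ and $\varphi=1$ elsewhere, and its zeros contain every finite tree. So $r$ imitates neither array, and the infimum is attained by Theorem 2.

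For the converse, take the zero sets of the two costs in Theorem 1. Their finite induced subgraphs are induced subgraphs of half graphs and of trees, respectively. In both problems the infimum is zero and is not attained. QED

The next application uses the freedom to choose the colors. Call a relation *difunctional* if its indicator has no $2\times2$ submatrix with exactly three ones. Every equivalence relation is difunctional.

**Theorem 5:** Let $\mu$ and $\nu$ be perfect probabilities, and let $R_1,\ldots,R_n$ be measurable relations. Suppose each of them is difunctional, or has a bounded number of sinks per source, or a bounded number of sources per sink. Then for every $h:\{0,1\}^n\to\mathbb R$, the cost $h(1_{R_1},\ldots,1_{R_n})$ has an optimal flow.

**Proof:** Let $\chi=(1_{R_1},\ldots,1_{R_n})$. If $\chi$ imitated a staircase, so would one of its coordinates, and each of the hypotheses excludes this.

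Suppose $\chi$ imitates a forest array with profile $(\varphi_1,\ldots,\varphi_n)$. If $R_i$ has bounded degree on one side, then $\varphi_i=0$, because each vertex of $\mathbb F$ has infinitely many vertices at each distance.

If $R_i$ is difunctional, a path of length three shows that $\varphi_i(1)=1$ implies $\varphi_i(3)=1$. For the reverse implication, take a row $u$ with three neighbors $y_1,y_2,y_3$. Take rows $x_1,x_2\ne u$ adjacent to $y_1,y_2$, respectively. Of the four distances from $\{x_1,x_2\}$ to $\{y_1,y_3\}$, three equal 3 and one equals 1. So $\varphi_i(3)=1$ implies $\varphi_i(1)=1$.

Thus $\varphi(3)=\varphi(1)$, the array is not strict, and Theorem 2 applies. QED

## 7. Semi-continuous costs with a surcharge

Suppose now that an ordinary freight charge $c$ is supplemented by a tariff or discount $r$, which takes finitely many values and is merely Borel. The list of obstructions grows, but it can again be given exactly. The case $r=0$ of the following result is the classical existence theorem for bounded costs.

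**Theorem 6:** Let $A$ and $B$ be Polish, and let $r$ be Borel with values in a finite set $\Lambda\subset\mathbb R$. Suppose $r$ imitates none of the following:

(i) a staircase;

(ii) a diagonal array whose diagonal entry is the larger one;

(iii) a forest array with $\varphi(1)<\varphi(\infty)$.

Then $c+r$ has an optimal flow for every bounded lower semi-continuous $c$ and all Borel probabilities $\mu,\nu$.

Conversely, each array on this list contains the same finite matrices as some Borel $r$ on Polish spaces for which, with a suitable bounded continuous $c$ and suitable marginals, $c+r$ has no optimal flow.

**Proof:** Suppose that $r$ imitates no staircase and that $c+r$ has no optimal flow. We use Section 4 with $s=c+r$, and Section 5 with $\chi=r$. By Lemma 1, assume the problem is evasive.

By Prohorov's theorem, some minimizing sequence $\sigma_n$ converges weakly to a feasible flow $\sigma$. This flow is not optimal, while $\int c\,d\sigma\le\liminf\int c\,d\sigma_n$. So, along a subsequence,

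$$\int r\,d\sigma-\lim\int r\,d\sigma_n=3\theta>0. \tag{10}$$

Put $\omega=\max\Lambda-\min\Lambda$ and $\beta=\theta/(2\omega|\Lambda|^2)$. Fix an odd $m\ge3$, with $C$ as in Lemma 4. Take a positive

$$\varepsilon<\min\big(1/|\Lambda|,\ \beta/(2Cm^2)\big).$$

Apply Lemma 3 repeatedly, each time to the part of $A$ not yet used. This divides $A$, up to a null set, into countably many sets $A_i$ of positive measure such that each $\mu(\cdot\mid A_i)$ is $\varepsilon$-good. Choose $I$ so that the sets with $i>I$ have total measure less than $\theta/(2\omega)$. Let $b_i(y)$ be the majority color for $A_i$, and put $b(x,y)=b_i(y)$ for $x\in A_i$.

We have $\int b\,d\sigma_n\to\int b\,d\sigma$. (The marginals are fixed. So we may discard a small tail of the partition, and approximate each $1_{A_i}$ and $b_i$ in $L^1$ by continuous functions with the same bounds.) By (10), one of two cases occurs.

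*Case 1:* $\int(r-b)\,d\sigma>\theta$. Then $\sigma\{r>b\}>\theta/\omega$. So there are $i\le I$ and colors $a>a'$ such that the set

$$E=\{(x,y)\mid x\in A_i,\ r(x,y)=a,\ b_i(y)=a'\} \tag{11}$$

has $\sigma(E)\ge\beta\mu(A_i)$. The left marginal of $\sigma(\cdot\mid E)$ is at most $\mu(\cdot\mid A_i)/\beta$.

Draw $m$ routes independently from $\sigma(\cdot\mid E)$. Each has color $a$. The source of one and the sink of another have color $a'$, except with probability at most $\varepsilon/\beta<1/m^2$. So $r$ contains the $m\times m$ matrix with $a$ on the diagonal and $a'$ elsewhere. (The points are distinct because $a\ne a'$.)

*Case 2:* $\int(b-r)\,d\sigma_n>\theta$ for all large $n$. Put $K=C/(\beta\min_{i\le I}\mu(A_i))$. Form an $N$-mixture $\bar\pi$ of these flows, with $N\ge8K^2m^4$. As before, there are $i\le I$ and colors, this time with $a<a'$, such that the set (11) has $\bar\pi(E)\ge\beta\mu(A_i)$.

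Lemma 4 gives an $m$-homogeneous $\psi\le C\bar\pi(\cdot\mid E)\le K\bar\pi$. Its profile has $\varphi(1)=a$. Its left marginal is at most $(C/\beta)\mu(\cdot\mid A_i)$, so the ends at distance $\infty$ have color $a'$ with probability at least $1-C\varepsilon/\beta>1/2$. Hence $\varphi(\infty)=a'>\varphi(1)$, and Lemma 5 applies to this profile.

One of the cases occurs for infinitely many $m$. Passing to a subsequence along which the colors or profiles converge, we find that $r$ imitates an array of type (ii) or (iii).

We turn to the converse. For (i), use Theorem 1 with $c=0$.

For (ii), use Lebesgue measure on $[0,1]$. Let $r$ be $a$ on the diagonal and $a'<a$ elsewhere, and let $c=|x-y|$. Small shifts show that the infimum is $a'$, but $c+r>a'$ everywhere.

For (iii), take $A=B=Z\times(\mathbb R/\mathbb Z)$ with product measure. Choose rationals $\alpha_n$ converging to an irrational $\alpha$, and join the source $(z,t)$ to the sink $(g_nz,t+\alpha_n)$. As in Theorem 1, this graph is a forest, and $r=\varphi\circ d$ is Borel and contains the right matrices. Let $c$ be the distance on the circle between $\alpha$ and the displacement of $t$.

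The minimum of $\varphi$ is attained at a finite $L$, and it is less than $\varphi(\infty)$. Following edges of indices $n+1,\ldots,n+L$ in turn defines a measure-preserving map, which sends each source to a sink at distance $L$. Its displacement $\alpha_{n+1}-\alpha_{n+2}+\cdots+\alpha_{n+L}$ tends to $\alpha$. So the infimum of the cost is $\varphi(L)$. But where $c=0$ the displacement is irrational, and then $r=\varphi(\infty)$. Thus $c+r>\varphi(L)$ everywhere. QED

We close with three examples marking the limits of Theorem 2.

First, its condition is not necessary for an individual cost. The cost which is zero for $x\le y$ and one otherwise imitates a staircase, yet it is lower semi-continuous. It contains the same matrices as the unsolvable cost of the Introduction, so no test based on finite submatrices can separate the two.

Second, finiteness of the range cannot simply be dropped. The cost $|x-y|+1_{\{x=y\}}$ on $[0,1]^2$ has no optimal flow for Lebesgue marginals. It contains no large constant matrix, so it imitates no staircase and no forest array.

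Third, one perfect marginal is not enough, although it is enough for duality. Let $A=[0,1]$ with Lebesgue measure. Let $B\subset[0,1]$ be a Vitali set of outer measure one, with the trace of Lebesgue measure. Let $r=0$ if $y-x\in\{1,1/2,1/3,\ldots\}$, and $r=1$ otherwise. Each row has at most one zero, so $r$ imitates no staircase and no strict forest array. The images of $\nu$ under $y\mapsto(y-1/n \bmod 1,\ y)$ are feasible, and their costs tend to zero. A flow of cost zero would have $y>x$ almost surely, although the two means are equal.
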